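# Coherence of Vehicular Formations with Saturated Look-Ahead Feedback: A Logarithmic Correction to the Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a string of single-integrator vehicles forced by white noise. Each vehicle reacts only to the distance from its predecessor, and the leader keeps to its desired trajectory. Under linear feedback, the steady-state position variance averaged over $N$ vehicles is known to grow as $\sqrt N$. We show that symmetric saturation of the control input, at any fixed level, changes this law to $\sqrt N(\log N)^{1/4}$. The upper bound holds up to a constant, and the lower bound up to a power of $\log\log N$. More generally, we treat every stabilizing, nondecreasing, Lipschitz feedback law whose equilibrium spacing distribution has zero skewness. Within this class, the square-root law holds if and only if the excess kurtosis of that distribution also vanishes. The upper bound follows from a comparison with formations that have stronger symmetric feedback and stronger noise. The lower bound combines a multiscale construction of polynomial test functions with a level-crossing argument.

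## I. Introduction

### A. Background

The coherence of a formation measures how far it strays from a rigid lattice under stochastic disturbances. For single-integrators with spatially uniform symmetric local feedback, the variance per vehicle grows linearly with the size $N$ of a one-dimensional formation [2]. Limitations of dynamic feedback were studied in [3]. Lin, Fardad, and Jovanović [1] showed that breaking the symmetry improves the scaling. In particular, they proved that the look-ahead strategy with unit gain has variance per vehicle asymptotic to $2\sqrt N/(3\sqrt\pi)$.

This comparison between controllers is made at bounded control variance. An actuator, however, bounds the amplitude of the control. Since the control variance of the look-ahead strategy is bounded uniformly in $N$, one might expect a generous saturation limit to leave the square-root law intact. We show that it does not.

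A nonlinear look-ahead formation is a driven diffusive system in which spacing is conserved. For a class of exponential-type laws with skewed spacing distributions, Landon, Noack, and Sosoe [4] proved equilibrium variances of order $N^{2/3}$. Odd laws have no skewness, and they place the system at an inflection point of its flux. This marginal situation arose in the study of the anchored Toom interface [5]. Non-rigorous calculations [6], [7] predicted the variance $\sqrt N(\log N)^{1/4}$ for this universality class, and simulations supported the prediction [8].

The closest rigorous result is due to Quastel and Valkó [9]. For one-dimensional lattice gases at an inflection point, they bounded the diffusivity, in the Laplace transform sense, between $\log\log t$ and $\log t$. The predicted order is $\sqrt{\log t}$. For the Toom interface itself, a variance bound $O(N)$ is given in [10]. To our knowledge, the predicted power of the logarithm has not previously been proved for a model in this one-dimensional class.

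The corresponding two-dimensional problem, with quadratic flux, is better understood [11]–[13]. Our multiscale construction borrows two ideas from that literature. One is to isolate the part of the generator that creates modes of higher frequency [11], [12]. The other is to build correctors scale by scale [14].

### B. Preview of key results

Table I summarizes the results for look-ahead formations of single-integrators. The nonlinear laws are stabilizing, nondecreasing, and Lipschitz. The symbols $\kappa_3$ and $\kappa_4$ denote the skewness and excess kurtosis of the equilibrium spacing distribution.

**TABLE I.** Dependence of the coherence measure $\Pi_g$ on $N$.

| Feedback law | Lower bound | Upper bound |
|---|---|---|
| linear [1] | $c\sqrt N$ | $C\sqrt N$ |
| $\kappa_3=\kappa_4=0$ | $c\sqrt N$ | $C\sqrt N$ |
| $\kappa_3=0$, $\kappa_4\ne0$, including every symmetric saturation | $\dfrac{\sqrt N(\log N)^{1/4}}{(\log\log N)^{C}}$ | $C\sqrt N(\log N)^{1/4}$ |

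The same bounds hold vehicle by vehicle. They also hold for the error in tracking the delayed trajectory of a leader that is itself disturbed.

Section II formulates the problem and states the theorems. Section III introduces the test functions. Sections IV and V prove the upper and lower bounds for a disturbed leader. Section VI transfers them to the undisturbed leader, and Section VII concludes.

## II. Problem formulation

### A. Single-integrator model with nonlinear look-ahead feedback

Let $p_n$ be the position error of the $n$th vehicle and $y_n=p_{n-1}-p_n$ its spacing error. We consider

$$dp_n=\phi(y_n)\,dt+dW_n,\qquad n\ge1,\tag{1}$$

where the $W_n$ are independent standard Brownian motions. Throughout, **$\phi$ is nondecreasing, globally Lipschitz, and takes both signs**. The last condition is what we mean by stabilizing.

The equilibrium spacing distribution is the log-concave law

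$$\mu(dy)\propto\exp\Big(-\int_0^y\phi\Big)dy .$$

We denote its mean, variance, skewness, excess kurtosis, and cumulant generating function by $\bar y$, $\chi$, $\kappa_3$, $\kappa_4$, and $\Lambda$. If $\phi$ is odd, then $\bar y=\kappa_3=0$.

The formation is *anchored* if $p_0\equiv0$, as in [1]. It has a *drifting leader* if $p_0$ is an independent standard Brownian motion and the initial spacings are independent with law $\mu$.

### B. Performance measure and main results

The coherence of the anchored formation is measured in steady state by

$$\Pi_g(N)=\frac1N\sum_{n=1}^N\mathbf E\,(p_n+n\bar y)^2 .$$

For odd laws this is the macroscopic measure of [1]. Set

$$(\ell_n,\lambda_n)=\begin{cases}\big(\sqrt n\,(\log(n+1))^{1/4},\ \log\log n\big),&\kappa_4\ne0,\\ \big(\sqrt n,\ 2\big),&\kappa_4=0.\end{cases}$$

Constants $c,C>0$ depend only on $\phi$ and may change from line to line.

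**Theorem 1.** *Let $\kappa_3=0$. The anchored formation has a unique steady state. In this state, for all sufficiently large $n$,*

$$\lambda_n^{-C}\ell_n\le\operatorname{Var}p_n\le\mathbf E\,(p_n+n\bar y)^2\le C\ell_n .$$

*Consequently, $\lambda_N^{-C}\ell_N\le\Pi_g(N)\le C\ell_N$ for all sufficiently large $N$.*

**Theorem 2.** *Let $\kappa_3=0$. With a drifting leader, for all sufficiently large $n$,*

$$\lambda_n^{-C}\ell_n\le\operatorname{Var}\big(p_n(\chi n)-p_0(0)\big)\le C\ell_n .$$

*Remark 1.* Suppose that $\phi$ is odd and that $\phi(y)/y$ is nonincreasing and nonconstant on $y>0$. This covers a linear law clipped at $\pm u_{\max}$, and also $\tanh$. Integration by parts gives $\mu(y\phi)=1$ and $\mu(y^3\phi)=3\chi$. Under the law $y^2\mu/\chi$, the covariance of $y^2$ and $\phi(y)/y$ therefore equals $-\kappa_4$. This covariance is negative by monotonicity. Hence $\kappa_4>0$, and the logarithmic correction is present at every saturation level.

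### C. The stationary infinite formation

Replacing $p_n(t)$ by $\chi^{-1/2}(p_n(\chi t)+n\bar y)$, we assume from now on that $\bar y=0$ and $\chi=1$.

For $\nu\ge0$, consider the formation indexed by $x\in\mathbb Z$,

$$dp_x=\big[\phi(y_x)+\nu\big(\phi(y_x)-\phi(y_{x+1})\big)\big]dt+\sqrt{1+2\nu}\,dW_x .\tag{2}$$

Let $\partial_x=\partial/\partial y_x$. Its adjoint in $L^2(\mu^{\mathbb Z})$ is $\partial_x^*=\phi(y_x)-\partial_x$. Put $D_x=\partial/\partial p_x=\partial_{x+1}-\partial_x$. The spacings have generator

$$\mathcal L_\nu=\sum_x\partial_x^*D_x-\nu\sum_xD_x^*D_x .$$

The measure $\mu^{\mathbb Z}$ is invariant, with Dirichlet form $(\frac12+\nu)\sum_x\|D_xu\|^2$. We always start (2) from this measure.

We use three standard consequences of the Lipschitz assumption. The system is the limit of finite rings. At fixed times, dependence between distant sites decays exponentially. Smooth local functions form a core, as one sees by approximating $\phi$ uniformly by smooth laws.

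For $\nu=0$, every trajectory $p_x(\cdot)$ has the increments of a standard Brownian motion. This is Burke's property, proved for the exponential law in [15]. To see it here, take a drifting leader. The increments of $2p_0$ and $2p_1$ are

$$d(W_0+W_1)+\phi(y_1)\,dt\pm dy_1 .$$

The process $y_1$ is stationary, reversible, and independent of $W_0+W_1$. Time reversal exchanges the two signs, so $p_1$ is Brownian. Now iterate and move the leader to $-\infty$. In particular, the vehicles $x\ge0$ of (2) with $\nu=0$ form a formation with a drifting leader.

We will also give the leader a small extra velocity $\epsilon$. Let $m_\epsilon=\Lambda'(\epsilon)$, $\chi_\epsilon=\Lambda''(\epsilon)$, and

$$\phi_\epsilon(y)=\sqrt{\chi_\epsilon}\,\big(\phi(m_\epsilon+\sqrt{\chi_\epsilon}\,y)-\epsilon\big).$$

The spacing distribution of $\phi_\epsilon$ has mean zero and variance one. If $\tilde p$ is the stationary look-ahead formation for $\phi_\epsilon$, then

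$$p^\epsilon_x(t)=\epsilon t-xm_\epsilon+\sqrt{\chi_\epsilon}\,\tilde p_x(t/\chi_\epsilon)\tag{3}$$

solves (1). Fix a small $\epsilon_0>0$. We call $\epsilon$ *admissible for $n$* if $|\epsilon|\le\min(\epsilon_0,n^{-1/5})$ and the skewness associated with $\phi_\epsilon$ is at most $n^{-1/4}$ in modulus. Under the hypothesis of the theorems, $\epsilon=0$ is admissible.

In Sections III–V the law is $\phi_\epsilon$ with $\epsilon$ admissible, and $\phi,\mu,\Lambda,\kappa_3,\kappa_4$ refer to that law. All constants are uniform in $\epsilon$. The scales $\ell_n,\lambda_n$ always refer to the original law.

## III. Polynomial test functions

This section sets up estimates for time integrals of polynomials of the spacings.

For $0<k\le1$, let

$$\|u\|_+^2=k^2\|u\|^2+\sum_x\|D_xu\|^2,$$

and let $\|\cdot\|_-$ be the dual norm over smooth local $u$. We use the Kipnis–Varadhan inequality (cf. [16]) in the form

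$$\mathbf E\Big(\int_0^TF_t(y(t))\,dt\Big)^2\le C\Big(\frac1{1+\nu}+k^2T\Big)\int_0^T\|F_t\|_-^2\,dt .\tag{4}$$

Indeed, the left side equals $2\int\langle F_t,u_t\rangle dt$ with $u_t=\int_t^Te^{(s-t)\mathcal L_\nu}F_s\,ds$. The energy inequality bounds $\int\|u_t\|_+^2dt$ by $C\big((1+\nu)^{-1}+k^2T\big)\int|\langle F_t,u_t\rangle|dt$. Cauchy–Schwarz then gives (4).

### A. A single-site expansion

Let $e(\theta)=\exp(\theta y-\Lambda(\theta))$ and $s_0=\partial_\theta e$. Since $\mu$ is log-concave, it satisfies a Poincaré inequality. Thus $\partial^*$ has a bounded inverse on the centered elements of $L^2(\mu)$. Define scalars $c_i(\theta)$ and centered functions $s_i(\theta)$ by

$$\partial^*(c_ie+s_i)=s_{i-1}.$$

All of these are analytic near $\theta=0$, with $s_i$ taking values in $L^2(\mu)$. In the weak sense,

$$\partial_\theta e=\sum_{i=1}^rc_i\,\partial^{*i}e+\partial^{*r}s_r .\tag{5}$$

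Pairing (5) with $e^{\eta y}$ and expanding in $\eta$ gives $c_i=\Lambda^{(i+1)}/i!$.

### B. Slowly varying polynomials

Let $M$ be a large integer and $q_0=e^{-M^2}$. Let $\mathcal F$ consist of the sequences $f=(f_m)_{m\le M}$ of symmetric kernels in $\ell^2(\mathbb Z^m)$ whose Fourier transforms are supported in $[-q_0,q_0]^m$. Its norm is $\|f\|^2=\sum_m m!\,\|f_m\|^2$.

Let $(a_zf)_{m-1}=mf_m(z,\cdot)$ be the annihilation operator, and let $a_z^\dagger$ be its adjoint on unrestricted symmetric kernels. Band limitation gives

$$\|a_zf\|\le\sqrt{Mq_0}\,\|f\|.\tag{6}$$

Define the Appell polynomial

$$I(f)=\sum_m\sum_{x\in\mathbb Z^m}f_m(x)\,\partial_{\theta_{x_1}}\cdots\partial_{\theta_{x_m}}\prod_ze(\theta_z)(y_z)\Big|_{\theta=0}.$$

Define $I^i_z(f)$ in the same way, with the factor at site $z$ replaced by $s_i(\theta_z)(y_z)$. In these formulas $a_z$ corresponds to multiplication by $\theta_z$, and $a_z^\dagger$ to differentiation in $\theta_z$. Hence $\partial_zI(f)=I(a_zf)$, and (5) becomes

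$$I(a_z^\dagger f)=\sum_{i=1}^r\partial_z^{*i}I\big(c_i(a_z)f\big)+\partial_z^{*r}I^r_z(f).\tag{7}$$

For $1\le r\le3$ and square-summable $\mathcal F$-valued arrays $X$, put

$$\delta_r(X)=\sum_{x\in\mathbb Z^r}\partial^*_{x_1}\cdots\partial^*_{x_r}I(X_x),\qquad \delta_r^i(X)=\sum_{x\in\mathbb Z^r}\sum_z\partial^*_{x_1}\cdots\partial^*_{x_r}I^i_z(X_{x,z}).$$

Write $\hat X$ for the Fourier transform in $x$, with variable $\omega\in[-\pi,\pi]^r$.

**Lemma 1.** *We have $\|I(f)\|\le M^C\|f\|$. For $1\le i\le3$, each of $\|\delta_r(X)\|_-$ and $\|\delta^i_r(X)\|_-$ is at most*

$$M^C\big\|(k+|\omega|)^{-1}\hat X\big\| .$$

The proof is in the Appendix. For arrays supported on the diagonal, integration of $(k+|\omega|)^{-2}$ over the free frequencies gives

$$\begin{aligned}\Big\|\sum_z\partial_z^{*2}I(X_z)\Big\|_-&\le M^C\|(k+|\omega|)^{-1/2}\hat X\|,\\ \Big\|\sum_z\partial_z^{*3}I(X_z)\Big\|_-&\le M^C\sqrt{\log(2/k)}\,\|X\|,\\ \Big\|\sum_z\partial_z^{*3}I_z^3(X_z)\Big\|_-&\le M^C\|X\|.\end{aligned}\tag{8}$$

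Let $w(y)=\phi(y)-y$. At $\theta=0$, (5) reads

$$-w=\tfrac{\kappa_3}2\partial^{*2}1+\tfrac{\kappa_4}6\partial^{*3}1+\partial^{*3}s_3(0).$$

So (8), with scalar arrays and fixed $M$, yields

$$\Big\|\sum_xH_xw(y_x)\Big\|_-^2\le C\int\Big(1+\frac{\kappa_3^2}{k+|\omega|}+\kappa_4^2\log\frac2k\Big)|\hat H(\omega)|^2d\omega .\tag{9}$$

## IV. Upper bound for a drifting leader: comparison with symmetric feedback

In this section we show that increasing $\nu$ in (2) can only increase the tracking variance. We then choose the best $\nu$.

Let $v_\nu(x,t)=\operatorname{Var}(p_x(t)-p_0(0))$ and $v=v_0$.

**Proposition 1.** *For $x\in\mathbb Z$ and $t\ge0$,*

$$0\le v(x,t)-|x-t|\le\min\Big(\sqrt{V(t)},\ \frac{V(t)}{|x-t|}\Big),$$

*where $V(t)=C(1+t)\big(1+\kappa_3^2\sqrt t+|\kappa_4|\sqrt{\log(1+t)}\big)$.*

*Proof. Step 1: $v_0\le v_\nu$.* By approximation, it suffices to treat a smooth law on a ring with a fixed sum of spacings. Identify configurations that differ by a common shift of $2\pi/\xi$, so that the positions have an invariant probability measure. Let $P^\nu_t$ be the semigroup, and let $P_t^*$ be the adjoint of $P_t^0$. The latter describes the look-behind formation with drift $-\phi(y_{x+1})$. Duhamel's formula gives

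$$\big\langle e^{i\xi p_0},(P^\nu_t-P^0_t)e^{i\xi p_x}\big\rangle=-\nu\int_0^t\sum_z\big\langle D_zP_s^*e^{i\xi p_0},\,D_zP^\nu_{t-s}e^{i\xi p_x}\big\rangle\,ds .$$

Take real parts, divide by $-\xi^2/2$, and let $\xi\to0$. The difference between the second moments of $p_x(t)-p_0(0)$ equals

$$2\nu\int_0^t\sum_z\mathbf E\big[D_zP_s^*p_0\cdot D_zP^\nu_{t-s}p_x\big]\,ds .$$

Both formations preserve the order of position vectors, because $\phi$ is nondecreasing. Both factors are therefore nonnegative. In the infinite formation $p_x(t)-p_0(0)$ has mean zero, so $v_0\le v_\nu$.

*Step 2: a representation of $v_\nu$.* The identities in this step are classical; cf. [17]. Let $S(x)=\operatorname{Cov}(y_x(t),y_0(0))$. The spacing dynamics also preserve order, so $S\ge0$. Conservation of spacing and $\mu(y\phi)=1$ give $\sum S(x)=1$ and $\sum xS(x)=t$. Let $\zeta$ have law $S$.

By polarization, the second difference of $v_\nu(\cdot,t)$ is $2S$. Moreover, $v_\nu(x,t)/|x|\to1$ as $|x|\to\infty$. For $G_x=p_x(t)-p_x(0)$, we also have

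$$2\operatorname{Cov}(G_x,G_0)=v_\nu(x,t)+v_\nu(-x,t)-2|x|\to0 .$$

These three facts imply $v_\nu(x,t)=\mathbf E|\zeta-x|$. Hence

$$0\le v_\nu(x,t)-|x-t|\le\min\Big(\sqrt{\operatorname{Var}\zeta},\ \frac{\operatorname{Var}\zeta}{|x-t|}\Big).\tag{10}$$

They also imply $\sum_x\operatorname{Cov}(G_x,G_0)=\mathbf E\zeta^2$. Since $\sum_x\operatorname{Cov}(G_x,y_0(0))=t$,

$$\operatorname{Var}\zeta=\lim_{L\to\infty}\frac1L\operatorname{Var}\sum_{x=1}^L\big(G_x-ty_x(0)\big).$$

*Step 3: choice of $\nu$.* Up to boundary terms that are bounded in $L^2$ uniformly in $L$, the last sum is

$$\sqrt{1+2\nu}\sum_{x=1}^LW_x(t)+\int_0^t\sum_{x=1}^Lw(y_x(s))\,ds .$$

For $t<1$ and $\nu=0$, this gives $\operatorname{Var}\zeta\le C$. For $t\ge1$, apply (4) and (9) with $k^{-2}=t(1+\nu)$:

$$\operatorname{Var}\zeta\le Ct\Big(1+\nu+\kappa_3^2\sqrt t+\frac{\kappa_4^2\log(2t(1+\nu))}{1+\nu}\Big).$$

Take $\nu=|\kappa_4|\sqrt{\log(1+t)}$. Step 1 and (10) give the upper bound. The lower bound is (10) with $\nu=0$. ∎

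For admissible $\epsilon$, we have $V(t)\le C\ell_n^2$ whenever $t\le2n$. In particular, $v(n,n)\le C\ell_n$, which is the upper bound in Theorem 2.

## V. Lower bound for a drifting leader: a multiscale construction

In this section $\nu=0$. We show that a spacing profile of width $\ell_n$ is forgotten within time $\lambda_n^Cn$.

Let $\ell=\lceil A\ell_n\rceil$, where the constant $A$ is fixed in Section V-C. For large $n$, set

$$k=\ell^{-2},\qquad q_*=\ell^{-1/4},\qquad J=\log(1/q_*),\qquad M=4\lceil\log J\rceil+4 .$$

Then $|\kappa_3|\le q_*\le q_0\le1/J$ and $J\ge M^4$.

A *current* is an element $X\in\ell^2(\mathbb Z;\mathcal F)$ that is band-limited in its spatial index. We write $X'$ for the derivative of its band-limited interpolation, and put $\operatorname{div}X=\delta_1(X')$. By Lemma 1,

$$\|\operatorname{div}X\|_-\le M^C\|X\|.\tag{11}$$

Let $a^mf$ be the current $z\mapsto a_z^mf$. Write $a'f=(af)'$ and $|f|_1=\|a'f\|$. Thus $|f|_1^2$ is the squared norm of $f$ weighted by the sum of the squares of all its frequencies.

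For a current with full Fourier transform $\hat X(\omega_0;q_1,\dots,q_m)$, define

$$Q=\max(q_*,|\omega_0|,|q_1|,\dots,|q_m|),\qquad j=\log(1/Q),$$

$$\mathcal P=\Big\{\omega\in\mathbb R^3:\ \min_i|\omega_i|>Q,\ |\omega|\le q_0\Big\}.$$

Here and below, $\omega_0=\omega_1+\omega_2+\omega_3$. Define the current

$$(\mathsf BX)_{x_1}=\sum_{x_2,x_3}a^\dagger_{x_2}a^\dagger_{x_3}U_{x_1x_2x_3},\qquad \hat U(\omega)=-\frac{3i\omega_1}{|\omega|^2}\mathbf 1_{\mathcal P}\hat X(\omega_0).\tag{12}$$

On the plane $\omega_1+\omega_2+\omega_3=\omega_0$, consider the measure

$$d\varpi=\frac{6\,d\omega_1d\omega_2}{(2\pi)^2|\omega|^2}.$$

Put $s=\log(1/|\omega|)$ and $\gamma=\sqrt3/\pi$. In polar coordinates, the radial part of $\varpi$ is $\gamma\,ds$. The condition $\min_i|\omega_i|>Q$ removes a fraction at most $CQ/|\omega|$ of each circle. The image of $\mathbf 1_{\mathcal P}\varpi$ under $s$ therefore has a density $\rho$ supported in $[M^2,j]$, and on that interval

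$$\gamma(1-Ce^{s-j})\le\rho(s)\le\gamma .\tag{13}$$

### A. The generator in the moving frame

Let $\tau_t$ translate kernels by $t$. Then

$$(\partial_t+\mathcal L_0)I(\tau_tf)=\mathcal G(\tau_tf),\qquad \mathcal Gf=\sum_z\partial_z^*I\big((a_{z+1}-a_z)f\big)-I\Big(\sum_za_z^\dagger a_z'f\Big).$$

**Lemma 2.** *Let $f$ have degree at most $M-2$, and let its Fourier transform vanish unless some frequency exceeds $q_*$ in modulus. Then*

$$\Big\|\mathcal Gf+\frac{\kappa_4}6\operatorname{div}\big(a^3f+\mathsf Ba'f\big)\Big\|_-\le M^C|f|_1 .$$

*Proof.* Identity (7) with $r=3$ and the product rule give

$$\begin{aligned}\mathcal Gf={}&\delta_1\big((a_{z+1}-a_z-a_z')f\big)-\operatorname{div}\big((\Lambda'(a)-a)f\big)-\frac12\sum_z\partial_z^{*2}I\big((\Lambda''(a)f)'_z\big)\\&-\sum_z\partial_z^{*3}I\big(c_3(a_z)a_z'f\big)-\sum_z\partial_z^{*3}I_z^3(a_z'f).\end{aligned}\tag{14}$$

Call a term *harmless* if its $\|\cdot\|_-$ norm is at most $M^C|f|_1$. The first term is harmless because its symbol is $O(\omega^2)$. The last is harmless by (8).

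Apply Cauchy–Schwarz with weight $|q|^2$ on the hyperplane $q_1+\dots+q_m=\omega$. The integral of $|q|^{-2}$ over the band is at most $C/|\omega|$ for $m=2,3$, and at most $C^mq_0^{m-3}$ for $m\ge4$. Hence

$$\big\||\omega|^{1/2}\widehat{a^mf}\big\|\le M^C|f|_1\quad(m=2,3),\qquad \|a^mf\|\le(CM)^mq_0^{(m-3)/2}|f|_1\quad(m\ge4).$$

Also $|\kappa_3|\,\|f\|\le|f|_1$. Expand the second and third terms of (14) in powers of $a$. By (8) and (11), everything is harmless except $-\frac{\kappa_4}6\operatorname{div}(a^3f)$.

In the fourth term, replace $c_3(a_z)$ by $c_3(0)=\kappa_4/6$. By (6) and (8), the error is at most $M^C\sqrt{Jq_0}\,|f|_1$, which is harmless.

Put $X=a'f$. It remains to show that $\sum_z\partial_z^{*3}I(X_z)-\operatorname{div}\mathsf BX$ is harmless. The first expression is $\delta_3$ of the array with transform $\hat X(\omega_0)$. Outside $\mathcal P$,

$$\int|\omega|^{-2}d\omega_1d\omega_2\le C\big(M^2+Q/|\omega_0|\big).$$

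Since $|\hat X|=|\omega_0|\,|\widehat{af}|$ and $|\omega_0|\le Q$, Lemma 1 shows that this part is harmless.

On $\mathcal P$, use the symmetry of $\delta_3$ to replace $1=\sum_i\omega_i^2/|\omega|^2$ by $3\omega_1^2/|\omega|^2$. The result is $\delta_3(U')$, where $U$ is given by (12) and the derivative is in $x_1$. By (13), $\|U\|\le C\sqrt J\,|f|_1$. Identity (7) with $r=1$ gives

$$\delta_2\Big(\sum_{x_3}a^\dagger_{x_3}U'\Big)-\delta_3(U')=\delta_3\big((c_1(a_{x_3})-1)U'\big)+\delta_3^1\big(\mathbf 1_{z=x_3}U'\big).$$

Both terms on the right have norm at most $M^C\sqrt{q_0}\,\|U\|$. For the first, use (6) and $|\omega_1|\le|\omega|$. For the second, use

$$\int\frac{\omega_1^2\,d\omega_3}{\omega_1^2+\omega_3^2}\le\pi|\omega_1|\le\pi q_0 .$$

Both are therefore harmless. The same replacement in $x_2$ produces $\operatorname{div}\mathsf BX$. ∎

### B. Passing a current to higher frequencies

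Suppose in this subsection that the original law has nonzero excess kurtosis, so that $|\kappa_4|\ge c$.

**Proposition 2.** *Let $Z\in\ell^2(\mathbb Z)$ be scalar, with frequencies in $[-q_*,q_*]$. There is $f\in\mathcal F$ with $\|f\|\le|f|_1/q_*$ such that, for every $t$,*

$$|f|_1+\|\mathcal G(\tau_tf)-\operatorname{div}(\tau_tZ)\|_-\le M^CJ^{-1/4}\|Z\| .$$

*Proof. Step 1: an approximate right inverse of $a^3$.* For a current $X$ supported where $j\ge M^4$, define

$$\mathsf CX=\sum_{x\in\mathbb Z^3}a^\dagger_{x_1}a^\dagger_{x_2}a^\dagger_{x_3}\tilde U_x,\qquad \widehat{\tilde U}(\omega)=\frac{\mathbf 1_{\mathcal P}\hat X(\omega_0)}{R\sqrt s\,|\omega|^2},\qquad R=\int_{\mathcal P}s^{-1/2}d\varpi .$$

By (13), $R=2\gamma\sqrt j\,(1+O(1/M))$.

In the integral defining $a^3\mathsf CX$, let $Q'$ be the largest modulus of the frequencies that are not annihilated, with $Q'=0$ if there are none. Where all three annihilated frequencies exceed $Q'$ in modulus, they must be the three created by $\mathsf C$. This region contributes $6\tilde U_{zzz}=X_z$.

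On the remaining region, one annihilated frequency has modulus at most $Q'$. Use Cauchy–Schwarz with weight $|q|^2+Q'^2$, together with

$$\int_{|q_1|\le Q'}\frac{dq_1dq_2}{Q'^2+q_2^2}\le C .$$

This gives

$$\|a^3\mathsf CX-X\|\le M^C|\mathsf CX|_1 .\tag{15}$$

*Step 2: weighted norms.* Let $\mathcal E_\alpha(X)=\|j^{\alpha/2}\hat X\|^2$. The frequencies created by $\mathsf B$ and $\mathsf C$ exceed all old ones. Different placements of the new arguments therefore have disjoint supports, and symmetrization contributes exactly the factors $2!$ and $3!$ to squared norms. The new value of $j$ lies in $[s,s+1]$.

Take $\alpha\in\{-\frac12,0\}$. The symmetrization of $2\cdot9\,\omega_1^2/|\omega|^4$ is $6/|\omega|^2$. Hence

$$\mathcal E_\alpha(\mathsf BX)\le\int|\hat X|^2\int s^\alpha\rho(s)\,ds\le\frac{\gamma}{\alpha+1}\,\mathcal E_{\alpha+1}(X).$$

For $\mathsf CX$, the squares of the old frequencies sum to at most $MQ^2$. Using $j\ge M^4$,

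$$\begin{aligned}\mathcal E_{\alpha+1}(a'\mathsf CX)&\le\int\frac{|\hat X|^2}{R^2}\int\frac{(s+1)^{\alpha+1}}s\big(1+Me^{2(s-j)}\big)\rho(s)\,ds\\&\le\frac{1+C/M}{4\gamma(\alpha+1)}\,\mathcal E_\alpha(X).\end{aligned}\tag{16}$$

Multiplying the two estimates cancels $\gamma$. For large $M$,

$$\mathcal E_{-1/2}(\mathsf Ba'\mathsf CX)\le(1+C/M)\,\mathcal E_{-1/2}(X),\qquad \|\mathsf Ba'\mathsf CX\|^2\le e^{-1}\|X\|^2.\tag{17}$$

*Step 3: iteration.* Put $m=\lceil\log J\rceil$ and $X_0=Z$, for which $j=J$. Split $X_i=X_i^>+X_i^<$ according to whether $j\ge M^4$ or $j<M^4$. Define

$$f^{(i)}=\mathsf CX_i^>,\qquad X_{i+1}=-\mathsf Ba'f^{(i)},\qquad f=-\frac6{\kappa_4}\sum_{i<m}f^{(i)} .$$

The degree of $f^{(i)}$ is $4i+3\le M-2$, and its largest frequency exceeds $q_*$. Since $(1+C/M)^m\le C$, estimates (16) and (17) give

$$|f^{(i)}|_1^2\le CJ^{-1/2}\|Z\|^2,\qquad \|X_i^<\|^2\le CM^2J^{-1/2}\|Z\|^2,\qquad \|X_m\|^2\le J^{-1}\|Z\|^2 .$$

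By Lemma 2, (11), and (15), $\mathcal Gf$ differs by at most $M^CJ^{-1/4}\|Z\|$ from

$$\sum_{i<m}\operatorname{div}\big(X_i^>-X_{i+1}\big)=\operatorname{div}\Big(Z-\sum_{i<m}X_i^<-X_m\Big).$$

Now apply (11). The construction commutes with $\tau_t$, so the bound holds for all $t$. ∎

*Remark 2.* The product of the two constants in Step 2 is $1/(4(\alpha+1)^2)$, to leading order. It equals one at $\alpha=-\frac12$. This is what fixes the power of the logarithm.

### C. Decorrelation of a smooth profile

Fix an even, nonnegative, nonzero $\psi\in C_c^\infty((-1,1))$. Let $\Delta(t)=p_n(n+t)-p_0(t)$. For random variables, $\|\cdot\|$ denotes the $L^2$ norm.

**Proposition 3.** *For large $n$ and admissible $\epsilon$,*

$$\Big\|\int\psi'(s)\Delta(\ell s)\,ds\Big\|\ge\lambda_n^{-C}\sqrt\ell .$$

*Proof.* For $b=0,1$, let

$$Y_t^b=\sum_x\psi\Big(\frac{x-t}\ell-b\Big)y_x(t),\qquad Y_t=Y_t^0-Y_t^1 .$$

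Then $\|Y_0\|\ge c\sqrt\ell$. Moreover, $Y_t=\sum_xZ'(x-t)y_x(t)$ for a smooth compactly supported $Z$ with $\|Z\|^2\le C\ell^3$.

Removing the frequencies of $Z$ above $q_*$ changes $Y_t$ by $O(\ell^{-5})$ in $L^2$. After this removal,

$$Y_t=\operatorname{div}(\tau_tZ)-\sum_xZ'(x-t)w(y_x).$$

By (9), the last sum has squared $\|\cdot\|_-$ norm at most $C\ell^2$.

If the original law has nonzero excess kurtosis, take $f$ from Proposition 2. By Dynkin's formula, $\int_0^T\mathcal G(\tau_tf)\,dt$ is the sum of two boundary terms and a martingale. By Lemma 1, its second moment is at most $M^C(\|f\|^2+T|f|_1^2)$. Together with (4), this gives, for $n\le T\le\ell^4$,

$$\mathbf E\Big(\int_0^TY_t\,dt\Big)^2\le M^CT\ell^3J^{-1/2}\le A^2\lambda_n^C\,Tn\ell .$$

If the original excess kurtosis vanishes, use (4) directly with $\|\operatorname{div}Z\|_-\le C\|Z\|$. This gives $CT\ell^3$, and hence the same final bound.

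In both cases we can choose $T\le\lambda_n^Cn$ such that $\|T^{-1}\int_0^TY_t\,dt\|\le\frac14\|Y_0\|$. Therefore

$$\max_{t\le T}\|Y_t-Y_0\|\ge\tfrac34\|Y_0\|.\tag{18}$$

For integer $t$, summation by parts gives

$$Y^0_t-Y^0_0=\sum_x\beta_x\big(p_{x+t}(t)-p_x(0)\big),\qquad \beta_x=\psi\Big(\frac{x+1}\ell\Big)-\psi\Big(\frac x\ell\Big).\tag{19}$$

For other $t$, rounding the spatial shift costs $O(1)$. Since $\sum|\beta_x|\le C$, Proposition 1 gives $\|Y_t-Y_0\|\le C\sqrt{\ell_n}$ for $t\le n$, with $C$ independent of $A$. Fix $A$ so that this is at most $\frac14\|Y_0\|$.

By stationarity and the triangle inequality, the left side of (18) is at most

$$2\,\frac Tn\,\|Y_n^0-Y_0^0\|+\tfrac14\|Y_0\|.$$

Thus $\|Y_n^0-Y_0^0\|\ge\lambda_n^{-C}\sqrt\ell$.

Finally, in (19) with $t=n$, replace $p_x(0)$ by $p_0(-x)$ and $p_{x+n}(n)$ by $p_n(n-x)$. Each error has norm $v(|x|,|x|)^{1/2}\le C\ell^{1/3}$. The resulting sum $\sum_x\beta_x\Delta(-x)$ is within $O(1)$ of $-\int\psi'(s)\Delta(\ell s)\,ds$. ∎

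The integral in Proposition 3 has norm at most $C\sqrt{v(n,n)}$. This completes the proof of Theorem 2.

## VI. Performance vs. size for the anchored formation

We now return to the original law and prove Theorem 1. The anchored steady state is not explicit, so both bounds are obtained by comparison with a drifting leader.

### A. Upper bound

Start the formation at time $-t_0<-n$ with independent $\mu$-distributed spacings. Let $\Phi(X)$ be the value of $p_n(n)$ when the leader follows the path $X$ on $[-t_0,n]$. The map $\Phi$ is nondecreasing and commutes with the addition of constants.

Let $X$ be a two-sided Brownian motion with $X(0)=0$. Then $\Delta=\Phi(X)$ has second moment $v(n,n)\le C\ell_n$. The anchored position is $\Phi(0)$, which is independent of $X$.

Let $\Gamma(r)$ be the Malliavin derivative of $\Delta$ in the direction that raises the path beyond $r$, on the side away from zero. The two properties of $\Phi$ show that $\Gamma(r)\in[0,1]$ and that it is nonincreasing in $|r|$ on each side. Gaussian integration by parts gives

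$$v(n,n-r)-|r|=v(n,n)-2\Big|\int_0^r\mathbf E\Gamma\Big| .$$

Applying both inequalities of Proposition 1, we obtain

$$\mathbf E\Gamma(r)\le\min\Big(1,\frac{C\ell_n^2}{r^2}\Big)\quad(|r|\le n),\qquad \int_{-t_0}^{-n}\mathbf E\Gamma\le\frac{C\ell_n^2}n .\tag{20}$$

Fix $u\ge\sqrt{\ell_n}$. Let $\Theta^\pm_r$ be the martingale $1+X(\pm r)/u$, stopped on reaching zero. Let $h$ be a smooth nondecreasing function equal to zero below $1$ and to one above $2$.

If $\Theta_n^+\Theta^-_{t_0}>0$, then $X\ge-u$ throughout, so $\Phi(0)\le\Delta+u$. Define

$$H=\{\Theta_n^+\le2(1+n/\ell_n)\}.$$

Since $\mathbf E(\Theta_n^+)^2\le1+n/\ell_n$, we have $\mathbf E[\mathbf 1_H\Theta_n^+\Theta_{t_0}^-]\ge\frac12$. By independence,

$$\tfrac12\mathbf P(\Phi(0)>3u)\le\mathbf E\big[\Theta_n^+\Theta_n^-h(\Delta/u)\big]+\mathbf E\big[\mathbf 1_H\Theta_n^+(\Theta_{t_0}^--\Theta_n^-)h(\Delta/u)\big].$$

Write $\Theta_n^+\Theta_n^--1$ and $\Theta_{t_0}^--\Theta_n^-$ as stochastic integrals, and integrate by parts. With $X^*_r=\max_{|s|\le|r|}|X(s)|$, the right side is at most

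$$\mathbf P(\Delta>u)+u^{-2}\,\mathbf E\big[h'(\Delta/u)\,\Sigma\big],$$

where

$$\Sigma=\int_{-n}^n\Big(1+\frac{X_r^*}{\sqrt{\ell_n}}\Big)\Gamma(r)\,dr+2\Big(1+\frac n{\ell_n}\Big)\int_{-t_0}^{-n}\Gamma(r)\,dr .$$

Hölder's inequality gives $\mathbf E[X_r^*\Gamma(r)]\le C\sqrt{|r|}\,(\mathbf E\Gamma(r))^{9/10}$. So (20) implies $\mathbf E\Sigma\le C\ell_n$.

Multiply the tail bound by $u$ and integrate over $u\ge\sqrt{\ell_n}$. Since $\int_0^\infty h'(\Delta/u)\,du/u\le C$, we obtain $\mathbf E\,\Phi(0)_+^2\le C\ell_n$. The negative part is treated in the same way.

These bounds are uniform in $t_0$, so an invariant law exists. The finite formation is a nondegenerate diffusion with Lipschitz drift. Its invariant law is therefore unique and attracts every initial law. Fatou's lemma gives

$$\mathbf E\,p_n^2\le C\ell_n\quad\text{in steady state.}\tag{21}$$

### B. Lower bound

The idea is that a nearly motionless anchored vehicle would force a drifting formation to preserve the occupation measure of its leader. This would contradict Proposition 3.

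Let $p^*$ be the anchored steady state. Put $K=\lambda_n^{C_1}$, with $C_1$ a large constant, and define $\epsilon$ by $\epsilon\sqrt{\chi_\epsilon\ell}=K$. The tilted skewness is $O(|\kappa_4|\epsilon+\epsilon^2)$, so $\epsilon$ is admissible for large $n$. The constants below do not depend on $C_1$ once $n$ is large.

Take $p^\epsilon$ from (3), with $p_0^\epsilon(0)=0$. Start $p^*$ at time $-t_0$ from an independent sample of its steady state. Drive both formations with the same follower disturbances. Define

$$B(s)=\frac{p_0^\epsilon(\chi_\epsilon\ell s)}{\sqrt{\chi_\epsilon\ell}},\qquad \tilde B(s)=\frac{p_n^\epsilon(\chi_\epsilon n+\chi_\epsilon\ell s)-\mathbf Ep_n^*}{\sqrt{\chi_\epsilon\ell}} .$$

Define $\xi(s)$ like $\tilde B(s)$, with $p_n^*$ in place of $p_n^\epsilon$. Our goal is a lower bound on $\delta^2=\mathbf E\xi(s)^2$.

Both $B$ and $\tilde B$ have the increments of Brownian motion with drift $K$. Since

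$$\epsilon\chi_\epsilon-m_\epsilon=O(|\kappa_4|\epsilon^3+\epsilon^4),$$

we have $n(\epsilon\chi_\epsilon-m_\epsilon)=o(\sqrt\ell)$. Proposition 1 and (21) therefore give $\mathbf E(\tilde B(s)-B(s))^2\le C$.

Let $\Xi=\int\psi'(s)(\tilde B-B)(s)\,ds$. It is the difference of two Gaussian variables with equal means and bounded variances. Thus $\mathbf E\Xi=0$ and $\mathbf E\Xi^4\le C$. Proposition 3 and Hölder's inequality yield

$$\mathbf E\,\Xi_+\ge\lambda_n^{-C}.\tag{22}$$

*Level crossings.* Let $\mathcal N_g(b,b')$ count the passages of a path $g$ from above $b'$ to below $b$. The differences $z_i=p_i^\epsilon-p_i^*$ are continuously differentiable for $i\ge1$. Moreover, $\dot z_i$ is either zero or has the sign of $z_{i-1}-z_i$.

During a passage of $z_i$ from below $b$ to above $b'$, there is therefore a time at which $z_{i-1}>b'$. The corresponding statement holds for downward passages. If all $z_i$ start below $b$, induction on $i$ gives

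$$\mathcal N_{\tilde B-\xi}(b,b')\le\mathcal N_B(b,b').\tag{23}$$

Since $\epsilon>0$, this starting condition holds for all rescaled levels $|b|\le K$ with probability tending to one as $t_0\to\infty$.

We use Lévy's downcrossing theorem in the following quantitative form. For Brownian motion with drift $K\ge1$, occupation density $\mathsf L$, and $0<\eta\le1$,

$$\mathbf E\big|2\eta\,\mathcal N(b,b+\eta)-\mathsf L(b)\big|\le C\sqrt\eta\;\mathbf P\big(\text{the path meets }[b,b+\eta]\big).\tag{24}$$

Indeed, apply Tanaka's formula during the upward passages. It expresses $\eta\mathcal N-\mathsf L(b)/2$, up to $O(\eta)$, as an integral against the path. The integrand is bounded by the indicator of $[b,b+\eta]$, and the expected time spent there is at most $\eta/K$. Itô's isometry and the strong Markov property give (24).

*Occupation measures.* Take $\eta=K^{-6}$, and place a grid of mesh $\eta^6$ on $[-2,2]$. For large $t_0$, the following hold outside an event of probability at most $C\eta+C\delta^2\eta^{-10}$:

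- the starting condition for (23);
- $|\xi|<\eta^2/2$ at every grid point;
- $\tilde B$ oscillates by less than $\eta^2/2$ on every grid cell.

When they hold, (23) gives, for all $|b|\le K$,

$$\mathcal N_{\tilde B|_{[-2,2]}}(b-\eta^2,\,b+\eta+\eta^2)\le\mathcal N_B(b,b+\eta).$$

Multiply by $2\eta\Psi(b)$, where $\Psi(b)=K\psi(b/K)$, and integrate in $b$. Apply (24) to both sides. For $\tilde B$, apply it to $\tilde B-\tilde B(-2)$ and integrate the error over all levels; the expected range is at most $CK$. On the exceptional event, use $\Psi\le CK$. The result is

$$\mathbf E\Big(\int_{-2}^2\Psi(\tilde B)\,ds-\int_{\mathbb R}\Psi(B)\,ds\Big)_+\le CK^2\sqrt\eta+CK\delta^2\eta^{-10}.$$

Gaussian tails give $\mathbf E\int_{|s|>2}\Psi(B)\,ds\le C/K$. Also $\Psi'(Ks)=\psi'(s)$ and $|\Psi''|\le C/K$. By Taylor's formula, the expression in parentheses differs from $\Xi$ by at most $C/K$ in $L^1$. Combining this with (22),

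$$\lambda_n^{-C}\le\frac CK+CK^{61}\delta^2 .$$

Choose $C_1$ so that $C/K$ is at most half of the left side. Then $\delta^2\ge\lambda_n^{-C_2}$ for some constant $C_2$. Since $\operatorname{Var}p_n^*=\chi_\epsilon\ell\,\delta^2$, this proves the lower bound.

The law of $p_n^*$ does not depend on the vehicles behind it. Averaging over $n\le N$ completes the proof of Theorem 1. ∎

## VII. Concluding remarks

For look-ahead formations of single-integrators with monotone Lipschitz feedback and zero spacing skewness, one scalar decides whether the square-root law survives. If the excess kurtosis vanishes, $\Pi_g$ has order $\sqrt N$. Otherwise,

$$\Pi_g(N)=\sqrt N\,(\log N)^{1/4+o(1)} .$$

Every symmetric saturation of a linear law falls into the second case. The correction grows slowly, so a mild saturation may have little effect at practical formation sizes. Nevertheless, the ratio between the saturated and the linear performance measures is unbounded.

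The lower bound loses a power of $\log\log N$ because the polynomials in Proposition 2 have degree of that order. We have not removed this loss, and we have not identified an asymptotic constant. Double-integrators are not covered, since the proof relies on the product form of the invariant measure of (2).

## Appendix

### A. Proof of Lemma 1

*Step 1: a norm bound with marked sites.* Let $h_1(\theta),\dots,h_b(\theta)$, with $0\le b\le4$, be centered $L^2(\mu)$-valued functions that are analytic near zero. For distinct sites $\mathbf z=(z_1,\dots,z_b)$, define $I_{\mathbf z}$ by replacing the factor at $z_i$ with $h_i$. We claim that

$$\Big\|\sum_{\mathbf z}I_{\mathbf z}(X_{\mathbf z})\Big\|^2\le M^C\sum_{\mathbf z}\|X_{\mathbf z}\|^2 .\tag{25}$$

It suffices to treat a single degree $m\le M$. The polynomial $I_{\mathbf z}(X_{\mathbf z})$ is a sum over multisets $\mathbf m=(m_x)$ of size $m$. The term indexed by $\mathbf m$ is $m!\,X_{\mathbf z}(\mathbf m)$ times the product, over $x$, of the $m_x$th Taylor coefficient of the factor at $x$.

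At an unmarked site, the zeroth coefficient is $1$. The first is $y$, which has norm exactly one. For $i\ge1$, the $i$th is centered and has norm at most $C^{i-1}$. At a marked site, all coefficients are centered. Terms with different supports $\mathsf A=\mathbf z\cup\operatorname{supp}\mathbf m$ are therefore orthogonal.

Let $g=m+b-|\mathsf A|\ge0$. A given support arises from at most $(M+4)^{g+4}$ pairs $(\mathbf z,\mathbf m)$. Each corresponding product has norm at most $C^{g+1}$.

To sum over $\mathbf m$ at fixed $\mathbf z$ and $g$, first choose the $m-g$ distinct unmarked sites. Then place the other $g$ arguments at occupied sites. Band limitation bounds the squared value in each such argument by $q_0$ times the sum of squares over that argument. Hence

$$\sum_{\mathbf m}|X_{\mathbf z}(\mathbf m)|^2\le\frac{((M+4)q_0)^g}{(m-g)!}\,\|X_{\mathbf z}\|_{\ell^2}^2 .$$

Since $m!/(m-g)!\le M^g$, the left side of (25) is at most

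$$CM^4\sum_{g\ge0}(CM^3q_0)^g\sum_{\mathbf z}m!\,\|X_{\mathbf z}\|_{\ell^2}^2 .$$

This proves (25). The case $b=0$ is the first assertion of the lemma.

Without band limitation, the same argument gives a finite constant for each degree. Thus the polynomial identities and Dynkin's formula used above extend from finitely supported kernels to square-summable ones.

*Step 2: divergences.* By Fourier decomposition, write

$$X=kX^0+\sum_{l=1}^r\nabla_lX^l,\qquad \sum_{l=0}^r\|X^l\|^2\le C\|(k+|\omega|)^{-1}\hat X\|^2,$$

where $\nabla_l$ is the forward difference in $x_l$. When $r=3$, we may assume that $X^0$ vanishes on $x_1=x_2=x_3$. To arrange this, shift that part by one in $x_1$ and absorb the difference into $X^1$.

Pair $\delta_r(X)$ or $\delta_r^i(X)$ with a smooth local $u$. In the term $\nabla_lX^l$, summation by parts turns $\partial_{x_l}u$ into $D_{x_l}u$. Leave the other adjoint derivatives on the polynomial. In the term $kX^0$, leave all adjoint derivatives on the polynomial.

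No site now carries more than two adjoint derivatives. After separating the patterns of coincident sites, there are at most four marked sites. Their factors are among

$$\partial^*e,\quad \partial^{*2}e,\quad s_i,\quad \partial^*s_i,\quad \partial^{*2}s_i .$$

These are centered and analytic in $L^2(\mu)$. This follows from the Lipschitz property of $\phi$ and the recursion $\partial^*s_i=s_{i-1}-c_i\partial^*e$.

By (25) and Cauchy–Schwarz, the pairing is at most $M^C\|u\|_+\big(\sum_l\|X^l\|^2\big)^{1/2}$. ∎
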